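\documentclass{article}
\usepackage[left=3.4cm,right=3.4cm,top=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\title{Near-Optimal Targeting in Almost-Linear Time\\ for Small Budgets in Undirected Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two strategic agents with opposite opinions compete in a social network whose other members follow the DeGroot dynamics. One of them may link to $k_+$ further nodes and wants to maximize its share of the average equilibrium opinion. The greedy algorithm secures a fraction $1-1/\mathrm e$ of the optimum, while exhaustive search examines about $N^{k_+}$ sets in a network with $N$ nodes. We prove that, on every connected undirected network with $M$ edges and polynomially bounded weights, a randomized algorithm secures a fraction $1-\eps$ in time
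\[
\exp\bigl(O(\eps^{-4}k_+\log^3(k_+/\eps))\bigr)\,M^{1+o(1)}.
\]
For fixed $\eps$, this is almost linear whenever $k_+=o(\log N/(\log\log N)^3)$, whatever the topology. Under the randomized Exponential Time Hypothesis, the power of $k_+$ in the exponent cannot be lowered. On unweighted networks, a blocking argument gives a similar bound in terms of the number of links of the opponent, for an arbitrary budget $k_+$. The proof combines the electrical analogy with online learning: the interaction between candidate targets and an unknown optimal solution can be described by a number of bits nearly linear in $k_+$.
\end{abstract}

\section{Introduction}

Choosing a few individuals through whom to influence a population is a central problem in the study of social networks \cite{KKT}. Under linear averaging dynamics \cite{DeGroot}, the effect of each choice is found by solving a Laplacian system, and the difficulty lies in the number of choices. Some models turn the chosen nodes into stubborn agents \cite{Yildiz,GTT,Boyd}, and others connect them to an external strategic agent \cite{MaiAbed,Yi,BFRD}. We study the second kind, in the form of the Optimal Targeting Problem (OTP) of Bini, Frasca, Ravazzi and Dabbene \cite{BFRD}.

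The available methods trade accuracy against cost. The objective is monotone and submodular \cite{Yi}, so greedy selection achieves a fraction $1-1/\mathrm e$ of the optimum \cite{NWF}. This guarantee can be refined using the curvature of the instance \cite{MaiAbed}, and it can be nearly attained in time $Mk_+$, up to logarithmic factors, with fast Laplacian solvers \cite{ZZ}. Other approaches use message passing \cite{Vassio} or concave relaxations \cite{MaiAbed,Boyd}. In \cite{BFRD}, the OTP is solved on complete graphs and, for one link per agent, on trees. These solutions inspire heuristics for other graphs, to be selected according to the topology. To our knowledge, the only way to guarantee a fraction $1-\eps$ on a general undirected graph has been to enumerate $N^{\Omega(k_+)}$ sets.

In this paper we show that, for small budgets, near-optimal accuracy and almost-linear cost can be obtained together. Theorem~\ref{thm:main} gives a randomized approximation scheme for all connected undirected networks with polynomially bounded weights. Its running time is $M^{1+o(1)}$ times a factor that depends only on $k_+$ and $\eps$, with an exponent nearly linear in $k_+$. If in addition all weights are at least one, the number $k_-$ of the opponent's links can take the place of $k_+$ (Corollary~\ref{cor:opp}). Theorem~\ref{thm:lower} shows, under standard complexity hypotheses, that the exponent cannot be reduced to $k_+^{1-\gamma}$ and that the error $\eps$ cannot be removed.

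Submodularity alone cannot give such a scheme. For maximum coverage, and hence for influence maximization under independent cascades, beating $1-1/\mathrm e$ by a constant requires time $N^{\Omega(k)}$ under the Gap Exponential Time Hypothesis \cite{Manurangsi}. Schemes parameterized by the budget are known for set systems of bounded VC-dimension \cite{BKL} or bounded frequency \cite{SF}. The OTP is a coverage problem on random walk trajectories, but it has neither property, since on a complete graph a walk can visit any set of nodes. The algorithm of \cite{ChenMossel} for constant budgets in Ising models relies on decay of correlations, which we do not assume.

Our method replaces the members of an unknown optimal set one at a time. We find each replacement by asking how a few probe nodes interact with the rest of that set, and we show that all the answers can be generated from a short list of corrections. Several ideas are borrowed. Lemma~\ref{lem:sweep} is the classical balayage principle \cite{DMS}. Probing the maximizer of an optimistic estimate is familiar from Gaussian process optimization \cite{SKKS}, and is related to progressive exploration \cite{FPST}. Answering many questions with a learner that is rarely corrected comes from private data release \cite{HR,GRU}. The new ingredients are the optimistic estimate of Proposition~\ref{prop:optimism} and the representation of the answers in Proposition~\ref{prop:track}.

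\paragraph{Paper outline}
Section~\ref{sec:model} presents the model and the main theorem. Section~\ref{sec:electric} develops the electrical tools, and Section~\ref{sec:single} uses them to find one target against a hidden set. Section~\ref{sec:general} completes the algorithm. Section~\ref{sec:block} treats large budgets, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:end} concludes.

\paragraph{Notation}
We write $\one$ for the vector of ones, $e_a$ for a coordinate vector, and $\one_\A$ for the indicator of a set $\A$. The diagonal matrix with diagonal $v$ is $D_v$, and $D_\A=D_{\one_\A}$. Inequalities between vectors or matrices are entrywise. A \emph{Stieltjes matrix} is a symmetric positive definite matrix with nonpositive off-diagonal entries. Such a matrix and all its principal submatrices have nonnegative inverses.

\section{OTP and its approximate solution}\label{sec:model}

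\subsection{Model of competition}

The regular agents form a set $\Reg$ of $N\ge2$ nodes. We make the standing assumption that they interact through a connected undirected graph with $M$ edges and \emph{polynomially bounded weights}: all edge weights lie in $[N^{-c},N^{c}]$ for a fixed constant $c$. Implicit constants may depend on $c$.

Two strategic agents $\boxplus$ and $\boxminus$ hold the opinions $+1$ and $-1$. Agent $\boxminus$ is linked to a set $\A^-$ of $k_-\ge1$ nodes, and agent $\boxplus$ to a possibly empty set $\A^{(0)}$. Links of strategic agents have unit weight. The nodes outside $\A^{(0)}$ are called \emph{admissible}. Each regular agent repeatedly adopts the weighted average of its neighbors' opinions.

Let $L$ be the Laplacian of the graph on $\Reg$ plus $D_{\A^-}+D_{\A^{(0)}}$. This is a Stieltjes matrix with a strictly positive inverse. If $\boxplus$ adds links to an admissible set $\A$, the equilibrium opinions satisfy
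\[
(L+D_\A)\,\bar x^{(\A)}=\one_{\A^{(0)}}+\one_\A-\one_{\A^-}.
\]
Equivalently, $p^{(\A)}=(\one-\bar x^{(\A)})/2\in[0,1]^{\Reg}$ satisfies
\begin{equation}\label{eq:p}
(L+D_\A)\,p^{(\A)}=\one_{\A^-}.
\end{equation}

\subsection{Optimal Targeting Problem}

The average opinion $F_+(\A)=\one^\top\bar x^{(\A)}/N$ may be negative. We therefore measure relative errors on the \emph{share}
\[
\Phi(\A)=\frac{1+F_+(\A)}2=1-\frac1N\one^\top p^{(\A)}\in[0,1].
\]

\begin{problem}[OTP]
Given $1\le k_+\le N$, find an admissible set $\A$ with $|\A|\le k_+$ that maximizes $\Phi(\A)$. The maximum is denoted by $\Phi^\star$.
\end{problem}

\begin{theorem}[OTP on undirected networks]\label{thm:main}
There is a randomized algorithm that, given $\eps\in(0,1/2]$ and an instance of the OTP on a connected undirected graph with polynomially bounded weights, returns a feasible set $\A$ such that
\[
\Phi(\A)\ge(1-\eps)\Phi^\star
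\]
with probability at least $1-1/N$. Its running time is
\[
\exp\bigl(O(\eps^{-4}k_+\log^3(k_+/\eps))\bigr)\,M^{1+o(1)},
\]
where the $o(1)$ term does not depend on $k_+$ or $\eps$.
\end{theorem}

In particular, the average opinion obtained is within $2\eps$ of the best possible. The proof occupies Sections~\ref{sec:electric}--\ref{sec:general}.

\section{OTP: Electrical analogy and projections}\label{sec:electric}

\subsection{Potentials}

Set
\[
K=I+L^{-1},\qquad u=\tfrac1NL^{-1}\one>0,\qquad q=L^{-1}\one_{\A^-}>0.
\]
In electrical terms, ground both strategic agents and attach a unit resistor to each regular node. Then $K$ maps the currents injected at the free ends of these resistors to the voltages there. By \eqref{eq:p} and the Woodbury identity, the gain from targeting $\A$ is
\begin{equation}\label{eq:f}
f(\A):=\Phi(\A)-\Phi(\emptyset)=u_\A^\top (K_{\A\A})^{-1}q_\A .
\end{equation}

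We equip $\mathbb R^{\Reg}$ with the inner product $\ip{\xi}{\xi'}=\xi^\top S\xi'$, where $S=K^{-1}$. The unit vectors $\psi_a=Ke_a/\sqrt{K_{aa}}$ form a basis, and $\ip{\psi_a}{\xi}=\xi_a/\sqrt{K_{aa}}$. Let $\Pi_\A$ be the orthogonal projection onto the span of $\{\psi_a:a\in\A\}$, and write
\[
\Pi_\A\xi=\sum_{a\in\A}c_a^\A(\xi)\,\psi_a,\qquad c_a^\A(\xi)=0\ \text{ for }a\notin\A .
\]
Then \eqref{eq:f} becomes $f(\A)=\ip{u}{\Pi_\A q}$.

We call $\xi$ a \emph{potential} if $S\xi\ge0$, that is, if $\xi$ is a nonnegative combination of the $\psi_a$. Since $K\ge0$, any two potentials have a nonnegative inner product.

\begin{lemma}[Balayage]\label{lem:sweep}
The matrix $S$ is Stieltjes, and $u$ and $q$ are potentials. For every potential $\xi$ and every set $\A$:
\begin{enumerate}
\item[(a)] $\Pi_\A\xi$ is a potential;
\item[(b)] $\ip{\xi-\Pi_\A\xi}{\xi'}\ge0$ for every potential $\xi'$;
\item[(c)] $c_a^{\A'}(\xi)\le c_a^{\A}(\xi)$ whenever $a\in\A\subseteq\A'$.
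\end{enumerate}
\end{lemma}

\begin{proof}
We have $S=I-(I+L)^{-1}=(I+L)^{-1}L$ and $(I+L)^{-1}\ge0$. This proves the first sentence.

The vector $\zeta=\xi-\Pi_\A\xi$ vanishes on $\A$ and satisfies $S\zeta=S\xi\ge0$ outside $\A$. The principal submatrix of $S$ outside $\A$ has a nonnegative inverse. Hence $\zeta\ge0$, which gives (b). For $a\in\A$ we then have $(S\zeta)_a=\sum_{b\notin\A}S_{ab}\zeta_b\le0$, so
\[
(S\Pi_\A\xi)_a\ge(S\xi)_a\ge0 .
\]
This proves (a). The same inequality with $\Pi_{\A'}\xi$ in place of $\xi$ gives (c).
\end{proof}

To each node we associate the positive numbers
\[
\alpha_a=\ip{\psi_a}{u},\qquad \beta_a=\ip{\psi_a}{q},\qquad
w_a=\alpha_a\beta_a=f(\{a\}),\qquad \rho_a=\frac{\alpha_a}{\beta_a}=\frac{u_a}{q_a}.
\]
Fix a set $\B$ and a node $a$. Let $\Delta(a|\B)=f(\B\cup\{a\})-f(\B)$ and
\begin{equation}\label{eq:xyz}
x=1-\frac{\ip{\psi_a}{\Pi_\B u}}{\alpha_a},\qquad
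y=1-\frac{\ip{\psi_a}{\Pi_\B q}}{\beta_a},\qquad
z=1-\|\Pi_\B\psi_a\|^2 .
\end{equation}
If $a\in\B$, all three numbers vanish. Otherwise $z>0$, and $\Pi_{\B\cup\{a\}}-\Pi_\B$ is the projection onto $\psi_a-\Pi_\B\psi_a$. Therefore
\begin{equation}\label{eq:marg}
\Delta(a|\B)=w_a\frac{xy}{z},\qquad
c_a^{\B\cup\{a\}}(u)=\alpha_a\frac xz,\qquad
c_a^{\B\cup\{a\}}(q)=\beta_a\frac yz .
\end{equation}
Parts (a) and (c) of Lemma~\ref{lem:sweep} give $0\le x,y\le z$. The lemma also shows that $x$ and $y/z$ are nonincreasing in $\B$. We thus recover the known fact that $f$ is monotone and submodular.

To avoid small denominators, define on $\mathbb R^3$
\[
\varphi(x,y,z)=\begin{cases}xy/\max\{x,y,z\}&\text{if }x,y>0,\\ 0&\text{otherwise.}\end{cases}
\]
This function is $1$-Lipschitz in each variable, nondecreasing in $x$ and $y$, and nonincreasing in $z$. In all cases $\Delta(a|\B)=w_a\varphi(x,y,z)$.

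\subsection{An optimistic estimate of the marginal gain}

Suppose that the effect of $\B$ is known only on a set $\T$ of \emph{probes}. Let $x_\T,y_\T,z_\T$ be obtained from \eqref{eq:xyz} by replacing $\psi_a$ with $\Pi_\T\psi_a$, leaving $\alpha_a$ and $\beta_a$ unchanged. Set
\[
U_\T(a)=w_a\,\varphi(x_\T,y_\T,z_\T).
\]
This estimate accounts only for the interaction between $a$ and $\B$ that passes through the probes.

\begin{proposition}[Optimism]\label{prop:optimism}
Let $\zeta=\psi_a-\Pi_\T\psi_a$. Then
\[
0\le U_\T(a)-\Delta(a|\B)\le\ip{\zeta}{\beta_a\Pi_\B u+\alpha_a\Pi_\B q}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sweep}, $\zeta$ has a nonnegative inner product with every potential. Hence the three differences
\[
x_\T-x=\frac{\ip{\zeta}{\Pi_\B u}}{\alpha_a},\quad
y_\T-y=\frac{\ip{\zeta}{\Pi_\B q}}{\beta_a},\quad
z_\T-z=\ip{\zeta}{\Pi_\B(\psi_a+\Pi_\T\psi_a)}
\]
are nonnegative. The upper bound follows from the properties of $\varphi$.

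For the lower bound we may assume $x,y>0$, so that $a\notin\B$. Apply $\Pi_\B$ to the expansion of $\Pi_{\B\cup\{a\}}q$. By \eqref{eq:marg},
\[
\Pi_\B q-\beta_a\frac yz\,\Pi_\B\psi_a=\sum_{b\in\B}c_b^{\B\cup\{a\}}(q)\,\psi_b ,
\]
which is a potential. Put $s=\ip{\zeta}{\Pi_\B\psi_a}\ge0$ and $\tau=1+s/z$. Taking the inner product of the last display with $\zeta$ gives $y_\T\ge\tau y$. In the same way, $x_\T\ge\tau x$. Finally,
\[
z_\T=1-\|\Pi_\B\psi_a-\Pi_\B\zeta\|^2\le z+2s\le\tau^2z .
\]
Since $\tau\ge1$ and $x,y\le z$, we obtain $\varphi(x_\T,y_\T,z_\T)\ge\varphi(\tau x,\tau y,\tau^2z)=xy/z$.
\end{proof}

\section{Single targeting against a hidden set}\label{sec:single}

Fix an integer $k\ge1$ and a number $0<\delta\le1/100$. Multiplying $u$ by a positive constant rescales $f$ and preserves the properties established above. Until the end of Section~\ref{sec:search}, we assume that
\begin{equation}\label{eq:norm}
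w_a\le1\quad\text{for every admissible node }a .
\end{equation}
We also assume that $u$ and $q$ are known, and that every $1/K_{aa}$ is known with relative error at most $\delta$. This gives estimates $\tilde w_a$ of $w_a=u_aq_a/K_{aa}$ with the same relative error.

A \emph{class of level $\theta$} is a set $\Cl$ of admissible nodes such that
\[
\theta\le\rho_a\le(1+\delta)\theta\quad\text{and}\quad w_a\le3w_b\qquad\text{for all }a,b\in\Cl .
\]
Since $\alpha_a=\sqrt{w_a\rho_a}$ and $\beta_a=\sqrt{w_a/\rho_a}$, the members of a class satisfy
\begin{equation}\label{eq:class}
\alpha_a\le\sqrt{2\theta},\qquad \beta_a\le1/\sqrt\theta,\qquad \alpha_a\le2\alpha_b .
\end{equation}

Let $\B$ be an unknown admissible set with $|\B|\le k$. We look for a node of $\Cl$ with nearly maximal $\Delta(\cdot|\B)$. We may ask \emph{questions} about the values
\[
X(t)=\frac{\ip{\psi_t}{\Pi_\B u}}{\sqrt\theta},\qquad
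Y(t)=\sqrt\theta\,\ip{\psi_t}{\Pi_\B q},\qquad
Z(t,t')=\ip{\psi_t}{\Pi_\B\psi_{t'}}
\]
for $t,t'\in\Cl$. By Lemma~\ref{lem:sweep} and \eqref{eq:class}, $X(t)$ and $Y(t)$ lie in $[0,2]$.

For $\T\subseteq\Cl$ and $a\in\Cl$, let $\eta_t=c_t^\T(\psi_a)=\sqrt{K_{tt}/K_{aa}}\,\bigl((K_{\T\T})^{-1}K_{\T a}\bigr)_t$. Then
\begin{equation}\label{eq:score}
\begin{gathered}
x_\T=1-\frac{\sqrt\theta}{\alpha_a}\sum_{t\in\T}\eta_tX(t),\qquad
y_\T=1-\frac1{\sqrt\theta\,\beta_a}\sum_{t\in\T}\eta_tY(t),\\
z_\T=1-\sum_{t,t'\in\T}\eta_t\eta_{t'}Z(t,t').
\end{gathered}
\end{equation}
The \emph{score} of $a$ is the value of $U_\T(a)$ computed from \eqref{eq:score}, using the answers received, the columns $Ke_t$ for $t\in\T$, and the estimate of $1/K_{aa}$. Algorithm~\ref{alg:probe} repeatedly probes a node of largest score.

\begin{algorithm}[ht]
\caption{Single targeting by probing}\label{alg:probe}
\begin{algorithmic}
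\REQUIRE class $\Cl$ of level $\theta$, a source of answers
\STATE \textbf{Initialization:} $\T=\emptyset$, $r=\lceil8k/\delta^2\rceil$
\FOR{$n=1,\dots,r$}
\STATE Let $t_n$ be a node of $\Cl$ with largest score
\STATE Add $t_n$ to $\T$ and compute $Ke_{t_n}$
\STATE Ask for $X(t_n)$, $Y(t_n)$, and $Z(t_n,t)$ for all $t\in\T$
\ENDFOR
\RETURN a node of $\T$ with largest score
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Near-best response]\label{prop:probe}
If every answer has error at most $2\delta$, then Algorithm~\ref{alg:probe} returns a node $a\in\Cl$ with
\[
\Delta(a|\B)\ge\max_{o\in\Cl}\Delta(o|\B)-101\,\delta .
\]
This remains true if each score is subject to a further error of at most $\delta$.
\end{proposition}

\begin{proof}
We first bound the error in a score. By Lemma~\ref{lem:sweep}, $\eta_t\ge0$ and $\sum_t\eta_t\alpha_t=\ip{\Pi_\T\psi_a}{u}\le\alpha_a$. Hence $\sum_t\eta_t\le2$. By \eqref{eq:class} and \eqref{eq:score}, the errors in the answers change $w_ax_\T$, $w_ay_\T$ and $w_az_\T$ by at most $4\delta$, $6\delta$ and $8\delta$, respectively. The entry $K_{aa}$ cancels from $x_\T$ and $y_\T$, while $w_a$ and $1-z_\T$ are proportional to $1/K_{aa}$. Since $U_\T(a)$ and $1-z_\T$ lie in $[0,1]$, estimating $1/K_{aa}$ adds at most $3\delta$. Every score is therefore within $25\delta$ of $U_\T(a)$.

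Next we show that some probe is only slightly overestimated. By Lemma~\ref{lem:sweep}, $\ip{\psi_a}{\Pi_\B q}\le\beta_a\le\alpha_a/\theta$ for $a\in\Cl$. Consequently
\[
\|\Pi_\Cl\Pi_\B q\|^2=\sum_{a\in\Cl}c_a^\Cl(\Pi_\B q)\ip{\psi_a}{\Pi_\B q}
\le\frac{\ip{u}{\Pi_\Cl\Pi_\B q}}{\theta}\le\frac{f(\B)}\theta\le\frac k\theta .
\]
Exchanging $u$ and $q$ gives $\|\Pi_\Cl\Pi_\B u\|^2\le2\theta k$. Thus the potential
\[
\xi=\theta^{-1/2}\,\Pi_\B u+\sqrt{2\theta}\,\Pi_\B q
\]
satisfies $\|\Pi_\Cl\xi\|^2\le8k$.

Let $\T_n=\{t_1,\dots,t_n\}$ and $\zeta_n=\psi_{t_n}-\Pi_{\T_{n-1}}\psi_{t_n}$. The vectors $\zeta_n$ are mutually orthogonal, have norm at most one, and lie in the range of $\Pi_\Cl$. Bessel's inequality gives $\sum_n\ip{\zeta_n}{\xi}^2\le8k$, so $\ip{\zeta_n}{\xi}\le\delta$ for some $n\le r$. For this $n$ and any $o\in\Cl$, Proposition~\ref{prop:optimism}, \eqref{eq:class} and the choice of $t_n$ yield
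\[
\Delta(t_n|\B)\ge U_{\T_{n-1}}(t_n)-\delta\ge U_{\T_{n-1}}(o)-51\delta\ge\Delta(o|\B)-51\delta .
\]
Finally, $U_\T(t)=\Delta(t|\B)$ for $t\in\T$, so the last selection loses at most $50\delta$.
\end{proof}

\section{OTP on general graphs}\label{sec:general}

We will run Algorithm~\ref{alg:probe} once for each target. The hidden sets depend on an optimal solution, so the answers must be guessed. Guessing them separately would put a high power of $k$ in the exponent. We show instead that most answers can be predicted from earlier ones.

\subsection{A linear representation of the answers}

The values $X$ and $Y$ are linear in $\psi_t$, but the vectors that represent them can change greatly from one level to the next. We need a second inner product that serves all levels at once.

\begin{lemma}\label{lem:psd}
There are unit vectors $(\ell_a)_{a\in\Reg}$ in a Euclidean space such that
\[
\ip{\ell_a}{\ell_b}=\frac{\rho_a+\rho_b}{2\sqrt{\rho_a\rho_b}}\,\ip{\psi_a}{\psi_b}.
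\]
\end{lemma}

\begin{proof}
The matrix on the right has unit diagonal. It is congruent, through a positive diagonal matrix, to the symmetric part of $H=D_uKD_q$. Since $v^\top Hv=(Hv)^\top H^{-1}(Hv)$, it suffices to show that $H^{-1}$ has a positive semidefinite symmetric part. Now $H^{-1}$ is congruent to
\[
(D_uD_q)H^{-1}(D_uD_q)=D_uSD_q .
\]
This matrix has nonpositive off-diagonal entries. Its row sums and column sums are nonnegative, because $Sq\ge0$ and $Su\ge0$. Its symmetric part is therefore diagonally dominant, and hence positive semidefinite.
\end{proof}

In an orthogonal sum of three Euclidean spaces, assign to the questions $X(t)$, $Y(t)$ and $Z(t,t')$ the \emph{features}
\[
(\ell_t,0,0),\qquad(0,\ell_t,0),\qquad(0,0,\psi_t\otimes\psi_{t'}).
\]
These are unit vectors. Their inner products can be computed from $\rho$ and the entries of $K$ between probes.

\begin{proposition}[Slow variation]\label{prop:track}
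Consider stages $i=1,\dots,k'$, where $k'\le k$. Stage $i$ has a class of level $\theta_i$ and an admissible hidden set $\B_i$ with $|\B_i|\le k$. Suppose that $\theta_1\le\dots\le\theta_{k'}$ and that consecutive hidden sets differ by at most one insertion and one deletion. Then there are vectors $\Theta_0=0,\Theta_1,\dots,\Theta_{k'}$, with $\Theta_i$ determined by $(\B_i,\theta_i)$, such that:
\begin{enumerate}
\item[(a)] the true answer to a question of stage $i$ with feature $\phi$ is within $\delta$ of $\ip{\phi}{\Theta_i}$;
\item[(b)] $\sum\|\Theta_j-\Theta_i\|^2\le115\,k$, where the sum runs over any family of disjoint intervals $(i,j]\subseteq(0,k']$ with integer endpoints.
\end{enumerate}
\end{proposition}

\begin{proof}
We construct the three components separately.

\emph{The component for $Z$.} Take the tensor that represents $\Pi_{\B_i}$, so that (a) is exact and the norm is the Hilbert--Schmidt norm. An interval starting at $0$ contributes at most $k$ to (b). For $1\le i<j$, the operator $\Pi_{\B_j}-\Pi_{\B_i}$ has operator norm at most one and rank at most $2(j-i)$. The total contribution is at most $3k$.

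\emph{The component for $Y$.} Put $c_i(b)=c_b^{\B_i}(q)$ and $s_i(b)=\theta_i/(\theta_i+\rho_b)$, with $c_0=s_0=0$. Define
\[
\Theta_i^Y=2\sum_b\sqrt{\rho_b}\;c_i(b)s_i(b)\,\ell_b .
\]
For $t$ in the class of stage $i$,
\[
\ip{\ell_t}{\Theta_i^Y}=\sum_b\sqrt{\theta_i}\,c_i(b)\ip{\psi_t}{\psi_b}\cdot
\left[\sqrt{\frac{\theta_i}{\rho_t}}\;\frac{\rho_t+\rho_b}{\theta_i+\rho_b}\right].
\]
Each bracket lies between $(1+\delta)^{-1/2}$ and $(1+\delta)^{1/2}$, hence within $\delta/2$ of one. Without the brackets, the terms are nonnegative and sum to $Y(t)\le2$. This proves (a).

For $i<j$, let $d_b=|c_j(b)s_j(b)-c_i(b)s_i(b)|$. Since $d_b\le c_i(b)+c_j(b)$, Lemma~\ref{lem:sweep}(b) gives $\sum_b\ip{\psi_a}{\psi_b}d_b\le2\beta_a$. All the products $\ip{\ell_a}{\ell_b}$ are nonnegative, so
\begin{align*}
\|\Theta_j^Y-\Theta_i^Y\|^2&\le2\sum_{a,b}d_ad_b(\rho_a+\rho_b)\ip{\psi_a}{\psi_b}\\
&=4\sum_a\rho_ad_a\sum_b\ip{\psi_a}{\psi_b}d_b\le8\sum_a\alpha_ad_a .
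\end{align*}
Write $g_i(b)=\alpha_bc_i(b)$. By the triangle inequality, the contribution to (b) is at most
\begin{equation}\label{eq:tv}
8\sum_{i=1}^{k'}\sum_b\bigl|g_i(b)s_i(b)-g_{i-1}(b)s_{i-1}(b)\bigr| .
\end{equation}

For any admissible set $\B$, the numbers $\alpha_bc_b^\B(q)$ lie in $[0,w_b]\subseteq[0,1]$ and sum to $f(\B)$. Inserting a node creates one new entry and, by Lemma~\ref{lem:sweep}(c), can only lower the others. The sum does not decrease, so the vector changes by at most $2$ in the $1$-norm. Hence $\|g_1\|_1\le k$ and $\|g_i-g_{i-1}\|_1\le4$ for $i\ge2$. Moreover, at most $2k$ nodes ever belong to a hidden set, and each sequence $s_i(b)$, $i\ge1$, is monotone with values in $[0,1]$. Thus \eqref{eq:tv} is at most $8(k+4k+2k)=56k$.

\emph{The component for $X$.} Exchange $u$ and $q$, and replace $\rho_b$ and $\theta_i$ by their reciprocals. The brackets obey the same bounds, and the sequences $s_i(b)$, $i\ge1$, are still monotone. The contribution is again at most $56k$.
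\end{proof}

\subsection{Searching over corrections}\label{sec:search}

For $j\ge1$, let $\pi(j)$ be obtained by clearing the lowest nonzero binary digit of $j$. Let $P(i)$ be the set of positive terms of $i,\pi(i),\pi(\pi(i)),\dots$. For $i\le k$ it has at most $\lambda=1+\lfloor\log_2k\rfloor$ elements. Given a question of stage $i$ with feature $\phi$, let $\hat\phi$ be the vector with $k$ blocks whose $j$-th block is $\phi$ if $j\in P(i)$ and zero otherwise. Then $1\le\|\hat\phi\|^2\le\lambda$.

A run of at most $k$ stages asks at most $Q=3kr^2$ questions, which we number consecutively. A \emph{correction} is a pair consisting of a question number and a sign. A list of corrections, with repetitions allowed, defines the following \emph{predictor}. It keeps a vector $h$, initially zero. When a question arrives, it performs
\[
h\leftarrow h\pm(\delta/\lambda)\,\hat\phi
\]
once for each correction bearing that number, with the indicated sign. It then answers $\ip{\hat\phi}{h}$. The vector $h$ is stored as a formal combination of past features, so only their inner products are needed. Set
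\[
m=\lceil115\,k\lambda^2/\delta^2\rceil .
\]

\begin{algorithm}[ht]
\caption{Targeting by probing and prediction}\label{alg:main}
\begin{algorithmic}
\REQUIRE instance satisfying \eqref{eq:norm}, budget $k$, tolerance $\delta$
\STATE \textbf{Initialization:} discard the admissible nodes with $\tilde w_a<\delta$, and group the others into classes by the values of $\lfloor\log_2\tilde w_a\rfloor$ and $\lfloor\log_{1+\delta/2}\rho_a\rfloor$
\FOR{each sequence $\Cl_1,\dots,\Cl_{k'}$ of classes with $0\le k'\le k$ and nondecreasing levels (repetitions allowed)}
\FOR{each list of at most $m$ corrections}
\STATE Start the predictor defined by the list
\FOR{$i=1,\dots,k'$}
\STATE Obtain $a_i$ from Algorithm~\ref{alg:probe} on $\Cl_i$, with answers from the predictor
\ENDFOR
\STATE Evaluate $f(\{a_1,\dots,a_{k'}\})$
\ENDFOR
\ENDFOR
\RETURN the best set evaluated
\end{algorithmic}
\end{algorithm}

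\begin{proposition}[Additive guarantee]\label{prop:additive}
Algorithm~\ref{alg:main} returns an admissible set $\A$ with $|\A|\le k$ such that $f(\A)\ge f(\Opt)-103\,\delta k$ for every admissible set $\Opt$ with $|\Opt|\le k$.
\end{proposition}

\begin{proof}
Discarded nodes have $w_a\le2\delta$, so removing them from $\Opt$ costs at most $2\delta k$. List the remaining members as $o_1,\dots,o_{k'}$, in nondecreasing order of the levels of their classes. Consider this sequence of classes, and define the hidden set of stage $i$ as
\[
\B_i=\{a_1,\dots,a_{i-1}\}\cup\{o_{i+1},\dots,o_{k'}\}.
\]
These sets satisfy the hypotheses of Proposition~\ref{prop:track}, whatever the nodes $a_i$ are. The vector $\Theta_i$ is determined when stage $i$ begins.

We construct a list of corrections as the run proceeds. At a question of stage $i$, as long as
\[
\bigl|\ip{\hat\phi}{h}-\ip{\phi}{\Theta_i}\bigr|>\delta ,
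\]
we add the correction that moves the prediction towards $\ip{\phi}{\Theta_i}$. Each one moves it by an amount in $[\delta/\lambda,\delta]$, so the process stops. By Proposition~\ref{prop:track}(a), every answer then has error at most $2\delta$.

To count the corrections, wait until the run is complete. Let $\hat\Theta$ be the vector whose $j$-th block is $\Theta_j-\Theta_{\pi(j)}$ for $j\le k'$ and zero otherwise. By telescoping, $\ip{\hat\phi}{\hat\Theta}=\ip{\phi}{\Theta_i}$ for every question of stage $i$. The intervals $(\pi(j),j]$ have at most $\lambda$ different lengths, and those of equal length are disjoint. Proposition~\ref{prop:track}(b) therefore gives $\|\hat\Theta\|^2\le115k\lambda$. Each correction lowers $\|h-\hat\Theta\|^2$ by at least
\[
2\,\frac\delta\lambda\,\delta-\frac{\delta^2}{\lambda^2}\,\lambda=\frac{\delta^2}\lambda .
\]
There are thus at most $m$ corrections, and Algorithm~\ref{alg:main} performs this run.

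By Proposition~\ref{prop:probe}, $f(\B_i\cup\{a_i\})\ge f(\B_i\cup\{o_i\})-101\delta$ for each $i$. Since $\B_i\cup\{a_i\}=\B_{i+1}\cup\{o_{i+1}\}$ for $i<k'$, summing over $i$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We obtain the factor $1-2\eps$; the theorem follows by halving $\eps$. Set $\delta=\eps^2/1000$.

\emph{Accuracy.} We have
\[
\Phi(\A)=\tfrac1N\one^\top(L+D_\A)^{-1}\one_{\A\cup\A^{(0)}},
\]
and the $a$-th diagonal entry of this inverse is at least $1/(L_{aa}+1)$. Hence $\Phi^\star\ge N^{-O(1)}$. We try $O(\log N)$ powers of two as a parameter $\Gamma$ and keep the best result. One of them satisfies $\Phi^\star\le\Gamma\le2\Phi^\star$, and we analyze that one.

Let $\mu=\Gamma/(\eps k_+)$. While budget remains and some admissible node has estimated gain $\tilde w_a>2\mu$, target it, move it into $\A^{(0)}$, and recompute the estimates. Each step raises the share by more than $\mu$. The set $\A_0$ chosen in this way therefore has at most $\Phi^\star/\mu\le\eps k_+$ nodes. At the end, every admissible node has gain at most $4\mu$. Divide $u$ by $4\mu$, so that \eqref{eq:norm} holds, and run Algorithm~\ref{alg:main} with $k=k_+-|\A_0|$. Let $\A$ be its output.

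By submodularity, an optimal solution of the original instance has a subset $\Opt$ with $|\Opt|\le k$ and $\Phi(\Opt)\ge(k/k_+)\Phi^\star\ge(1-\eps)\Phi^\star$. Apply Proposition~\ref{prop:additive} to $\Opt\setminus\A_0$ and undo the scaling. In the original instance, this gives
\[
\Phi(\A_0\cup\A)\ge\Phi(\A_0\cup\Opt)-412\,\delta\mu k_+
\ge\Bigl(1-\eps-\frac{824\,\delta}{\eps}\Bigr)\Phi^\star\ge(1-1.9\eps)\Phi^\star .
\]

\emph{Number of runs.} The entry $(L^{-1})_{aa}$ is the effective resistance from $a$ to the grounded strategic agents, so it lies between $N^{-O(1)}$ and $N^{O(1)}$. Before scaling, the same holds for $u_a$, which lies in $[(L^{-1})_{aa}/N,(L^{-1})_{aa}]$. Retained nodes have $\delta/2\le w_a\le1$, and $\rho_a=u_a^2/(w_aK_{aa})$. Their values of $\rho_a$ therefore differ by a factor of at most $N^{O(1)}/\delta$, and there are $O(\delta^{-1}\log^2(N/\delta))$ classes. There are at most $(2Q+1)^m$ lists of corrections. The number of runs is thus at most
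\[
\exp\bigl(O(\eps^{-4}k_+\log^3(k_+/\eps))\bigr)\,(\log_2 N)^{O(k_+)} .
\]
If $k_+\ge\sqrt{\log_2 N}$, the last factor is $k_+^{O(k_+)}$ and is absorbed by the first. Otherwise it is at most $(\log_2 N)^{O(\sqrt{\log N})}=N^{o(1)}$.

\emph{Cost of a run.} A run solves at most $kr$ systems with matrix $L$ and performs $N(k/\delta)^{O(1)}$ further operations. Since $L$ is symmetric and diagonally dominant, a system can be solved to accuracy $(\eps/N)^{C}$, for any fixed $C$, in time $M\log^{O(1)}(N/\eps)$ \cite{ST}. The effective resistances $(L^{-1})_{aa}$, and hence the numbers $1/K_{aa}$, can all be estimated with relative error $\delta$ by $O(\delta^{-2}\log N)$ such solves \cite{SS}. These estimates are needed $O(k_+\log N)$ times in total. Repetition brings the overall failure probability of the two subroutines below $1/N$ within the stated time bound.

\emph{Precision.} The eigenvalues of every $K_{\T\T}$ lie in $[1,N^{O(1)}]$. For retained nodes, $u_a$, $q_a$ and their reciprocals are at most $(N/\eps)^{O(1)}$. For a large enough constant $C$, inexact solves therefore change each score by at most $\delta$, as Proposition~\ref{prop:probe} allows. The groups remain classes, because they were formed with ratios $2$ and $1+\delta/2$ in place of $3$ and $1+\delta$. The corrections in Proposition~\ref{prop:additive} are defined through exact inner products, so their number is still at most $m$. Finally, comparing the computed values of $f$ loses at most $0.1\eps\Phi^\star$. \hfill$\square$

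\section{OTP with a large budget: a blocking approach}\label{sec:block}

The blocking heuristic of \cite{BFRD} advises the stronger agent to target the nodes of its opponent. We extend this rule by letting the blocked region grow outwards. Given the current links, call a node \emph{free} if it is not linked to $\boxplus$. A free node is on the \emph{frontier} if it belongs to $\A^-$ or has a neighbor linked to $\boxplus$.

\begin{proposition}[Blocking]\label{prop:block}
Suppose that all edge weights are at least one. Start from $\A=\emptyset$, and while some frontier node $v$ has $p_v^{(\A)}>\eps$, add it to $\A$. The procedure stops with
\[
|\A|\le3k_-/\eps^2\qquad\text{and}\qquad\Phi(\A)\ge1-\eps-k_-/N .
\]
\end{proposition}

\begin{proof}
The quantity $\one_{\A^-}^\top p^{(\A)}=\one_{\A^-}^\top(L+D_\A)^{-1}\one_{\A^-}$ lies in $[0,k_-]$. By the Sherman--Morrison formula, adding $v$ lowers it by
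\[
\frac{(p_v^{(\A)})^2}{1+((L+D_\A)^{-1})_{vv}} .
\]
A frontier node is joined to a strategic agent by a path of resistance at most $2$, so the denominator is at most $3$. This bounds $|\A|$.

If there are free nodes, the maximum of $p^{(\A)}$ over them is attained on the frontier. Otherwise each maximizer would have only free neighbors and would equal their weighted average, so its neighbors would be maximizers too. By connectivity, the nodes of $\A^-$ would then be free maximizers, a contradiction. At termination, every free node thus has $p_v^{(\A)}\le\eps$. Multiplying \eqref{eq:p} by $\one^\top$ shows that the values of $p^{(\A)}$ on the nodes linked to $\boxplus$ sum to at most $k_-$.
\end{proof}

\begin{corollary}[Opponents with few links]\label{cor:opp}
On connected undirected graphs with edge weights in $[1,N^c]$, and for every budget $k_+$, the guarantee of Theorem~\ref{thm:main} can be obtained in time
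\[
\exp\bigl(O(\eps^{-6}k_-\log^3(k_-/\eps))\bigr)\,M^{1+o(1)} .
\]
\end{corollary}

\begin{proof}
If $k_+<12k_-/\eps^2$, apply Theorem~\ref{thm:main}. Otherwise $k_-/N\le k_-/k_+\le\eps^2/12$. Run the blocking procedure, computing $p^{(\A)}$ within $0.1\eps$ and adding a frontier node when its computed value exceeds $0.6\eps$. By the proof of Proposition~\ref{prop:block}, this uses at most $12k_-/\eps^2$ links, with one linear solve per step. The final share is at least $1-0.7\eps-\eps^2/12\ge1-\eps$.
\end{proof}

In particular, for fixed $\eps$, the OTP against a bounded number of opponent links can be approximated in time $M^{1+o(1)}$ on every connected unweighted graph and for every budget.

\section{Lower bounds}\label{sec:lower}

The randomized Exponential Time Hypothesis (ETH) implies that no bounded-error algorithm decides 3-SAT formulas with $n$ clauses in time $2^{o(n)}$ \cite{IPZ}. For the model with stubborn targets, NP-hardness of approximation within some constant factor was proved in \cite{Boyd}. Here we quantify the dependence on the budget for the OTP.

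\begin{theorem}\label{thm:lower}
Consider the OTP on connected undirected graphs with weights in $[N^{-4},1]$.
\begin{enumerate}
\item[(a)] There is $\eps_0>0$ such that, under the randomized ETH, no bounded-error algorithm achieves the factor $1-\eps_0$ in time $2^{O(k_+^{1-\gamma})}N^{O(1)}$ for any $\gamma\in(0,1)$.
\item[(b)] Solving the OTP exactly is $\mathrm W[1]$-hard with parameter $k_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a connected multigraph on $\Reg$ with Laplacian $L_0$ and maximum degree at most $d$. Give each edge a weight $\sigma\le1/(2d)$, merge parallel edges by adding their weights, and set $\A^-=\Reg$ and $\A^{(0)}=\emptyset$. Then $L=I+\sigma L_0$, $q=\one$, $u=\one/N$ and $\Phi(\emptyset)=0$.

Put $s=2\sigma d$ and write $K=2I-E$. In the usual spectral norm, $\|E\|\le s$ and $\|E-\sigma L_0\|\le s^2$. The Neumann series shows that $(K_{\A\A})^{-1}$ is within $s^2/4$ of $\frac12I+\frac14E_{\A\A}$. Let $\mathrm{cut}(\A)=\one_\A^\top L_0\one_\A$ be the number of edges leaving $\A$. By \eqref{eq:f},
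\[
\Bigl|N\Phi(\A)-\frac{|\A|}2-\frac\sigma4\,\mathrm{cut}(\A)\Bigr|\le2\sigma^2d^2N .
\]
By monotonicity, any solution can be padded to size $k_+$. If such a set has $\Phi(\A)\ge(1-\eps)\Phi^\star$, then
\begin{equation}\label{eq:cut}
\mathrm{cut}(\A)\ge\max_{|\A'|=k_+}\mathrm{cut}(\A')-\bigl(4\eps/\sigma+16\sigma d^2\bigr)N .
\end{equation}

For (a), we use the quasi-linear PCP theorem \cite{Dinur} followed by the linear-size reductions of \cite{PY}. They provide constants $d$ and $\kappa\in(0,1)$ and a polynomial-time map from formulas with $n$ clauses to multigraphs of degree at most $d$ on $N\le n\log^{O(1)}n$ nodes, such that estimating the maximum cut within $\kappa N$ decides satisfiability. We may assume connectivity, since joining the components by bridges adds a known amount to the maximum cut. Take $\sigma=\kappa/(64d^2)$ and $\eps_0=\sigma\kappa/16$. Running the supposed algorithm for every $k_+\le N$, with repetition to reduce its error probability, estimates the maximum cut within $\kappa N/2$ by \eqref{eq:cut}. The total time is $2^{o(n)}$, a contradiction.

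For (b), recall that maximizing $\mathrm{cut}(\A)$ subject to $|\A|=k_+$ in a simple graph is $\mathrm W[1]$-hard \cite{Cai}. Adding one more edge between every two nodes makes the graph connected, keeps $d\le2N$, and adds $k_+(N-k_+)$ to every such cut. With $\eps=0$, $\sigma=N^{-4}$ and $N>64$, the error in \eqref{eq:cut} is less than one.
\end{proof}

\section{Summary and concluding remarks}\label{sec:end}

On connected undirected networks with polynomially bounded weights, the OTP can be solved to any fixed relative accuracy in almost-linear time when the budget is small. On unweighted networks it is enough that either of the two strategic agents has few links. In these regimes no assumption on density, degrees or tree-likeness is needed to go beyond the greedy guarantee.

The result concerns asymptotic complexity. The factor depending on $k_+$ and $\eps$ is far too large for Algorithm~\ref{alg:main} to replace the heuristics of \cite{BFRD} in practice. Under the randomized ETH its exponent must be essentially linear in $k_+$, but the dependence on $\eps$ and the logarithmic factors may be improvable.

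The proof uses the symmetry of the weights to express targeting as an orthogonal projection, and their polynomial range to bound the number of classes. We do not know whether a scheme parameterized by the budget exists for directed networks or for weights of exponential range.

\end{document}
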